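# The complexity of gain–loss hedging for European claims in discrete time

Claude

*Autonomous unpublished manuscript*

The gain–loss hedging value of a European claim solves a linear program whose size is infinite, or exponential in the number $T$ of trading dates. We study how much simulation is needed to approximate it in markets with arbitrary history dependence, for claims with values in $[0,1]$ and a required ratio $\lambda\ge2$. Suppose that the price changes satisfy a moment and non-degeneracy condition, and that the best gain–loss ratio in the market is at most $1+\delta$, with $\delta\le1/5$. For fixed $\lambda$ and $\varepsilon$, the value and a hedge can then be computed to within $\varepsilon+10\delta$ in time polynomial in $T$. For $\delta>0$, accuracy $\delta/20$ requires $2^{cT/\log T}$ simulations in the worst case. For $\delta=0$ and fixed $\varepsilon\le1/10$, the least possible degree of the polynomial grows like $\log\lambda$, up to a factor $\log\log\lambda$.

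**Keywords:** European claims; gain–loss hedging; superhedging; martingales; multistage stochastic programming; simulation complexity

## 1. Introduction

Gain–loss hedging asks for the least capital from which the seller of a claim can trade so that the expected final surplus is at least $\lambda$ times the expected final deficit. Bernardo and Ledoit [3] proposed the criterion as a bridge between pricing by a benchmark model and pricing by no arbitrage. Pınar, Altay-Salih and Camcı [16] computed the multiperiod value by linear programming on a scenario tree. Pınar [15] gave its dual representation on infinite state spaces, and Biagini and Pınar [4] extended the duality to continuous time.

These results leave open whether the value can be computed when there are many dates. At one end of the bridge, a benchmark price is an expectation, which Monte Carlo simulation estimates at a cost linear in $T$. The linear program of [16], in contrast, grows exponentially with $T$, as do the general bounds for multistage stochastic programming [11]. Dual dynamic programming avoids this growth under stagewise independence [12]. For general history dependence, Chen and Goldberg [7] found a scheme for optimal stopping that is polynomial at fixed accuracy. The schemes of Cetin, Chen and Goldberg [6] and of Zhang and Jaillet [17] cover packing and convex problems. They allow a total error of order $\varepsilon T$, which is too large for a claim bounded by one.

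We answer the question for claims with values in $[0,1]$ and $\lambda\ge2$. The market is accessed through a simulator and need not be Markovian. Let $\lambda^*$ be the best gain–loss ratio available in the market itself. The algorithms require the moment and non-degeneracy condition (A) of Section 2. The lower bounds are worst-case bounds for large $T$, and hold with one stock satisfying (A).

* **The best gain–loss ratio sets the attainable accuracy.** If $\lambda^*\le1+\delta$ with $\delta\le1/5$, then for fixed $\lambda,\varepsilon$ the value and a hedge can be computed to within $\varepsilon+10\delta$ in polynomial time. For $\delta>0$, accuracy $\delta/20$ requires $2^{cT/\log T}$ simulator calls.
* **The required ratio sets the degree.** Suppose that the benchmark is a martingale measure, so that $\delta=0$. The degree in $T$ is $O(\varepsilon^{-2}\log\lambda)$. For $\varepsilon\le1/10$ and large $L=\log(\lambda/\varepsilon)$, no algorithm has degree below $cL/\log L$. Superhedging requires $2^{cT/\log T}$ calls.
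* **Any finite $\lambda^*$ allows a weaker guarantee.** If $\lambda^*\le\lambda_0$, then for fixed $\lambda,\varepsilon$ a hedge with ratio $\lambda$ can be computed in polynomial time. It costs at most $\varepsilon$ more than the value at ratio $21\lambda_0^2\lambda/\varepsilon$.

The algorithms rest on a constructive form of the duality in [15], which does not need (A). We assemble the hedge from forward passes of one-period problems, and the number of passes does not depend on the market or on $T$.

Several ideas are borrowed. The outer iteration uses multiplicative weights [9] with a cap, as in smooth boosting [1]. The one-period problems are capped conditional Esscher transforms [5], related to the steps of martingale Sinkhorn algorithms [2]. Evaluating an iteration by recursive simulation comes from [6,7,17]. The lower bounds use games against nature [14] and a coupling argument in the spirit of conflict complexity [10].

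## 2. Background

Let $\mathcal F_t=\sigma(\omega_1,\dots,\omega_t)$, $t=0,\dots,T$, where the $\omega_t$ take values in standard Borel spaces. The risk-free asset has price one. The prices $S_t\in\mathbb R^d$ of the other assets are adapted and integrable under the benchmark measure $\mathbb P$. Write $\Delta S_t=S_t-S_{t-1}$. A strategy is a predictable process $\xi$ such that each $\xi_t\cdot\Delta S_t$ is integrable. Its gain is $G(\xi)=\sum_t\xi_t\cdot\Delta S_t$.

The claim $H$ is $\mathcal F_T$-measurable, and $0\le H\le1$ throughout. Any bounded claim can be brought to this form by translation and scaling. A pair $(x,\xi)$ is *$\lambda$-acceptable* if
$$\mathbb E[W^+]\ge\lambda\,\mathbb E[W^-],\qquad W=x+G(\xi)-H.$$
Equivalently, $\mathbb EW\ge(\lambda-1)\mathbb EW^-$. The gain–loss hedging value $v(\lambda)$ is the infimum of $x$ over acceptable pairs. It is non-decreasing in $\lambda$ and at most the superhedging value.

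A *$\lambda$-kernel* is a random variable $Y$ with $1\le Y\le\lambda$ such that $Y/\mathbb EY$ is the density of a martingale measure. The best gain–loss ratio $\lambda^*$ is the least $\lambda$ for which a $\lambda$-kernel exists [4, Theorem 2.6]. We shall use the following representation only on finite trees, where it is linear programming duality.

**THEOREM 1** ([15,16]) *If a $\lambda$-kernel exists, then $v(\lambda)$ is the maximum of $\mathbb E[YH]/\mathbb EY$ over all $\lambda$-kernels.*

A *simulator* receives a history $(\omega_1,\dots,\omega_{t-1})$. It returns an independent draw of $\omega_t$ from its conditional law, together with $\Delta S_t$, and with $H$ if $t=T$. Real arithmetic and elementary functions have unit cost. For the algorithms we assume that, at every history,
$$\mathbb E_{t-1}|\Delta S_t|^2\le\kappa^2,\qquad \mathbb E_{t-1}(\theta\cdot\Delta S_t)^-\ge|\theta|\quad\text{for all }\theta\in\mathbb R^d. \tag{A}$$
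Here $\mathbb E_t$ denotes conditional expectation at date $t$. Multiplying $\Delta S_t$ by a predictable invertible matrix does not change the set of gains. It is therefore enough that (A) holds after a known normalization of this kind.

*Example 1* Let the returns be $\exp(\sigma^i_t\zeta^i_t-(\sigma^i_t)^2/2)-1$, where, given the past, the $\zeta_t^i$ are independent standard normal variables. The volatilities $\sigma^i_t\in(0,1]$ may be arbitrary functions of past prices and non-traded factors. The standardized returns are conditionally independent and centred, with bounded fourth moments. By Hölder's inequality, a constant multiple of them satisfies (A) with $\kappa=O(\sqrt d)$. Here $\lambda^*=1$.

Simulated strategies are randomized. To include them, we enlarge $\mathcal F_t$ by independent random seeds $U_0,\dots,U_t$ that are independent of the market. From now on, adaptedness, predictability and $\mathbb E_t$ refer to the enlarged filtration. This does not change $v(\lambda)$: since $w^+-\lambda w^-$ is concave, averaging a bounded acceptable strategy over the seeds preserves acceptability. The strategies in the definition of $v(\lambda)$ are still taken to be non-randomized.

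Section 3 constructs the hedge, Section 4 implements it by simulation, and Section 5 proves the lower bounds.

## 3. Hedging by forward sweeps

Fix $C\ge1$, $\rho\ge1$ and $0<\eta\le1/10$, and put
$$K=\lceil(1+\log C)/\eta^2\rceil,\qquad \gamma=\eta^2/(10T).$$

*Definition 1* Let $M$ be a terminal random variable with values in $[\gamma,2C]$. Take an adapted process $(M_t)$ with values in $[\gamma,2C]$, with $M_T=M$ and $\mathbb EM_0=\mathbb EM$, and a bounded strategy $\xi$. Define
$$Z_0=M_0,\qquad m_t=\gamma+Z_{t-1}\frac{M_t}{M_{t-1}},\qquad Z_t=\min\{C,\;m_te^{-\xi_t\cdot\Delta S_t}\}. \tag{1}$$
These data form a *sweep* of $M$ if $\mathbb Ee_t\le3\gamma$ for every $t$, where
$$e_t=(\mathbb E_{t-1}m_t-Z_{t-1})^++(\rho+|\xi_t|)\,\big|\mathbb E_{t-1}[Z_t\Delta S_t]\big|.$$

A sweep removes the drift one date at a time while respecting the cap $C$. It is allowed to lose mass, and for this reason it needs no backward induction.

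Sweeps exist in every market. Let $F(u)=\int_{-\infty}^u\min\{C,e^s\}\,ds$ and
$$\psi_t(\theta)=\mathbb E_{t-1}F(\log m_t-\theta\cdot\Delta S_t). \tag{2}$$
This function is non-negative and convex, with $\psi_t(0)\le\mathbb E_{t-1}m_t$ and $\nabla\psi_t(\xi_t)=-\mathbb E_{t-1}[Z_t\Delta S_t]$. Take $M_t=\mathbb E_tM$, so that the first term of $e_t$ equals $\gamma$. Let $\xi_t$ be the unique minimizer of $\psi_t(\theta)+\nu|\theta|^2/2$. It is predictable and bounded, and $|\nabla\psi_t(\xi_t)|=\nu|\xi_t|$. For every $\theta$,
$$\nu|\xi_t|^2\le2\big(\psi_t(\theta)-\inf\psi_t\big)+\nu|\theta|^2 .$$
Hence $\nu|\xi_t|^2\to0$ boundedly as $\nu\to0$, and $\mathbb Ee_t\le3\gamma$ for small $\nu$.

Call a wealth process $X_t=x+\sum_{s\le t}\theta_s\cdot\Delta S_s$ *stopped* if $x\in[0,1]$, $|\theta_t|\le\rho$, and $\theta_t=0$ whenever $X_{t-1}\notin[0,1]$.

**LEMMA 1** *For a sweep of $M$, put $I_t=(\log(m_t/C)-\xi_t\cdot\Delta S_t)^+$ and $I=\sum_tI_t$. Then*
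$$\log Z_T\ge\log M-G(\xi)-I, \tag{3}$$
$$\mathbb EZ_T+C\,\mathbb EI\le\mathbb EM+3\gamma T. \tag{4}$$
*Moreover, every stopped wealth process with capital $x$ satisfies*
$$\mathbb E[Z_TH]\le x\,\mathbb EM+C\,\mathbb E(H-X_T)^++3\gamma T. \tag{5}$$

*Proof* We have $\log Z_t=\log m_t-\xi_t\cdot\Delta S_t-I_t$ and $m_t\ge Z_{t-1}M_t/M_{t-1}$. Summation gives (3).

Since $I_t>0$ only when $Z_t=C$,
$$m_t-Z_t\ge Z_t\log(m_t/Z_t)=Z_t\,\xi_t\cdot\Delta S_t+CI_t.$$
Put $g_t=\rho|\mathbb E_{t-1}[Z_t\Delta S_t]|$, so that $g_t\le e_t$. Taking conditional expectations gives
$$\mathbb E_{t-1}Z_t+C\,\mathbb E_{t-1}I_t\le Z_{t-1}+e_t-g_t, \tag{6}$$
and (4) follows.

For (5), let $\bar X_t=\min\{X_t^+,1\}$. As $X$ is stopped, $X_t^-$ is non-decreasing and
$$\bar X_t\le\bar X_{t-1}+\theta_t\cdot\Delta S_t+X_t^--X_{t-1}^-.$$
Multiply by $Z_t\le C$, and use (6) and $0\le\bar X_{t-1}\le1$. This gives
$$\mathbb E_{t-1}[Z_t\bar X_t]\le Z_{t-1}\bar X_{t-1}+e_t+C\,\mathbb E_{t-1}[X_t^--X_{t-1}^-].$$
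Thus $\mathbb E[Z_T\bar X_T]\le x\mathbb EM+C\mathbb EX_T^-+3\gamma T$. To conclude, use $H\le\bar X_T+(H-X_T^+)^+$ and $(H-X_T^+)^++X_T^-=(H-X_T)^+$. ■

The next lemma shows that stopped wealth processes are the only competitors we need to consider.

**LEMMA 2** *Suppose that a $\lambda_0$-kernel exists and $\lambda\ge\lambda_0$. For all sufficiently large $\rho$ there is a stopped wealth process with capital $x\le v(\lambda)+\eta$ such that*
$$(\lambda/\lambda_0-1)\,\mathbb E(H-X_T)^+\le\lambda_0x-\mathbb EH. \tag{7}$$
*Under (A), $\rho=2\lambda_0$ suffices.*

*Proof* Let $Y$ be the kernel and $\mathbb Q$ its martingale measure. Every acceptable pair $(x,\theta)$ satisfies
$$\mathbb E[Y(x-H)]=\mathbb E[YW]\ge\lambda\mathbb EW^--\mathbb E[YW^-]\ge(\lambda/\lambda_0-1)\,\mathbb E[YW^-]. \tag{8}$$
In particular $x\ge0$, and the left-hand side is at most $\lambda_0x-\mathbb EH$.

Choose an acceptable pair with $x\le\min\{1,v(\lambda)+\eta\}$ and $\theta$ bounded. If $v(\lambda)+\eta\ge1$, take $(1,0)$. Otherwise add $\eta/2$ to the capital of an $\eta/2$-optimal pair and truncate its positions, using convergence of the gains in $L^1$. Let $X$ be the wealth process of the chosen pair.

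Let $\tau$ be the first $t<T$ at which $X_t\notin[0,1]$ or $|\theta_{t+1}|>\rho$, with $\tau=T$ if there is none. Stopping at $\tau$ does not increase the conditional expected shortfall under $\mathbb Q$. There are three cases.

* If $X_\tau>1$, stopping leaves no shortfall.
* If $X_\tau<0$, then $\mathbb E^{\mathbb Q}_\tau(H-X_\tau)^+=\mathbb E_\tau^{\mathbb Q}[H-X_T]\le\mathbb E_\tau^{\mathbb Q}(H-X_T)^+$.
* The remaining case does not occur for large $\rho$. Under (A) with $\rho=2\lambda_0$, it gives
$$\mathbb E_\tau^{\mathbb Q}(H-X_T)^+\ge\mathbb E_\tau^{\mathbb Q}X_{\tau+1}^-\ge|\theta_{\tau+1}|/\lambda_0-1\ge1\ge(H-X_\tau)^+.$$

Hence $\mathbb E(H-X_\tau)^+\le\mathbb E[Y(H-X_\tau)^+]\le\mathbb E[YW^-]$, and (8) gives (7). ■

We now iterate the sweeps. Fix $h\in[0,1]$ and start from $M^0=1$. For $k=0,\dots,K$, let $Z^k,\xi^k,I^k$ come from a sweep of $M^k$, and put $z_k=\mathbb EM^k$. For $k<K$, choose a number $x_k\ge0$ with
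$$\big|(1+z_k)x_k-h-\mathbb E[Z^k_TH]\big|\le\gamma, \tag{9}$$
and set
$$M^{k+1}=\gamma+Z_T^k\big(1+\eta(H-x_k)\big). \tag{10}$$
By (4), $x_k\le1+4\gamma T\le1+\eta$. Thus $M^{k+1}\in[\gamma,2C]$, and the iteration is well defined. Its output is
$$\bar x=\frac1K\sum_{k<K}x_k,\qquad y_0=\bar x+3\eta,\qquad \bar\xi=\frac1{\eta K}\sum_{k\le K}\xi^k .$$

**LEMMA 3** *The output satisfies*
$$C\,\mathbb E\big(H-y_0-G(\bar\xi)\big)^+\le\min\{2,\;y_0-h+3\eta\}. \tag{11}$$
*If a stopped wealth process with capital $x$ satisfies $C\,\mathbb E(H-X_T)^+\le x-h+\beta$ for some $\beta\ge0$, then $y_0\le x+\beta+4\eta$.*

*Proof* For the second assertion, (5) and (9) give $(1+z_k)x_k\le(1+z_k)x+\beta+4\gamma T$. Hence $x_k\le x+\beta+\eta$ for every $k$.

For the first, note that $\log(1+\eta(H-x_k))\ge\eta(H-x_k)-2\eta^2$. By (3) and (10),
$$\log C\ge\log Z_T^K\ge\eta K(H-\bar x-2\eta)-\sum_{k\le K}\big(G(\xi^k)+I^k\big).$$
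Since $\log C\le\eta^2K$, we obtain the pathwise bound
$$H-y_0-G(\bar\xi)\le\frac1{\eta K}\sum_{k\le K}I^k. \tag{12}$$

It remains to bound the right-hand side by the mass that the sweeps lose. Put $D_k=z_k-\mathbb EZ_T^k$ and $J_k=C\mathbb EI^k$. By (4), $D_k\ge J_k-3\gamma T$. By (9),
$$\mathbb E[Z_T^k(H-x_k)]\le x_k-h+x_kD_k+\gamma .$$
Taking expectations in (10) therefore gives
$$
\begin{aligned}
z_{k+1}&\le z_k-(1-\eta x_k)D_k+\eta(x_k-h)+2\gamma\\
&\le z_k-(1-2\eta)J_k+\eta(x_k-h)+5\gamma T.
\end{aligned}
$$
Sum over $k<K$, and use $z_0=1$ and $J_K\le z_K+3\gamma T$. For $b=(\eta K)^{-1}\sum_{k\le K}J_k$, we find
$$(1-2\eta)\,b\le\bar x-h+\frac1{\eta K}+\frac{8\gamma T}\eta\le\bar x-h+2\eta .$$
The right-hand side is at most $1.3$, so $b\le2$. Consequently $b\le\bar x-h+6\eta$. Together with (12), this proves (11). ■

**THEOREM 2** *Let $\lambda\ge2$, $0<\varepsilon\le1$ and $\eta=\varepsilon/10$. Suppose that a $\lambda_0$-kernel exists. Take $\rho$ sufficiently large; under (A), $\rho=2\lambda_0$ suffices.*

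*(a) Let $\lambda_0=1+\delta$ with $0\le\delta\le1/5$. Run the iteration with $C=\lambda-1$ and $|h-\mathbb EH|\le\eta$, and put $y=y_0+4\eta+5\delta$. Then $K=O(\varepsilon^{-2}\log\lambda)$, the pair $(y,\bar\xi)$ is $\lambda$-acceptable, and*
$$v(\lambda)\le y\le v(\lambda)+\varepsilon+10\delta .$$

*(b) Let $\lambda_0$ be arbitrary. Run the iteration with $C=2\lambda/\eta$ and $h=0$, and put $y=y_0+\eta$. Then $K=O(\varepsilon^{-2}\log(\lambda/\varepsilon))$, the pair $(y,\bar\xi)$ is $\lambda$-acceptable, and*
$$y\le v(21\lambda_0^2\lambda/\varepsilon)+\varepsilon .$$

*The constants in the bounds on $K$ are absolute.*

*Proof* Write $W=y+G(\bar\xi)-H$, and let $Y$ be the kernel.

(a) Since $\lambda\le2C$, inequality (11) gives
$$(C+\delta\lambda)\,\mathbb EW^-\le(1+2\delta)\,C\,\mathbb EW^-\le y_0-h+3\eta+4\delta\le y-\mathbb EH-\delta .$$
It follows that
$$(1+\delta)\mathbb EW^+\ge\mathbb E[YW]+\mathbb E[YW^-]\ge y-\mathbb EH-\delta+\mathbb EW^-\ge(1+\delta)\lambda\,\mathbb EW^- .$$
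So the pair is acceptable, and $v(\lambda)\le y$.

Next take $X$ from Lemma 2 and put $b'=C\mathbb E(H-X_T)^+$. As $\lambda/\lambda_0-1\ge(1-2\delta)C$, inequality (7) yields $(1-2\delta)b'\le x-\mathbb EH+\delta$. Hence $b'\le2$, and then $b'\le x-h+\eta+5\delta$. Lemma 3 gives $y_0\le v(\lambda)+6\eta+5\delta$, which is the required bound on $y$.

(b) By (11), $\mathbb E(W-\eta)^-\le\eta/\lambda$. Thus $\mathbb EW\ge\eta-\eta/\lambda\ge(\lambda-1)\mathbb EW^-$, and the pair is acceptable.

Apply Lemma 2 at the ratio $\lambda'=\lambda_0(1+\lambda_0C)\le21\lambda_0^2\lambda/\varepsilon$. It gives $C\mathbb E(H-X_T)^+\le x$ with $x\le v(\lambda')+\eta$. Lemma 3 with $\beta=0$ then gives $y\le v(\lambda')+6\eta$. ■

## 4. Gain–loss hedging in polynomial time

Assume (A), with $\kappa$ and $\lambda_0$ known, and take $\rho=2\lambda_0$. We implement each sweep as an online procedure, whose state at date $t$ is $(M_t,Z_t,\xi_{t+1})$.

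Suppose that sweeps $0,\dots,k-1$ and the numbers $x_0,\dots,x_{k-1}$ are available. At date $t$, after the earlier sweeps have been updated, sweep $k$ takes the following steps with fresh randomness.

1. If $t=T$, set $M_T=M^k$. Otherwise simulate $n$ independent continuations of the market and the earlier sweeps, starting from their current states. Let $M_t$ be the average of the resulting values of $M^k$. Compute $Z_t$ from (1).
2. If $t<T$, generate $n$ independent copies of $(m_{t+1},\Delta S_{t+1})$. Each copy uses one simulated market step, an update of the earlier sweeps, and step 1. With these copies, run the projected stochastic gradient method for $\psi_{t+1}$ on the ball of radius $r=6C/\gamma$. Start at zero, use step size $r/(C\kappa\sqrt n)$, and let $\xi_{t+1}$ be the average iterate.

We check Definition 1. Step 1 is conditionally unbiased, so $\mathbb EM_0=\mathbb EM^k$ and $\mathbb E_{t-1}M_t=\mathbb E_{t-1}M^k$. Also
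$$\mathbb E|M_{t-1}-\mathbb E_{t-1}M^k|\le2C/\sqrt n,\qquad Z_{t-1}/M_{t-1}\le2C/\gamma .$$
The first term of $e_t$ therefore has expectation at most $\gamma+4C^2/(\gamma\sqrt n)$.

For the second term, note that $\gamma\le m_t\le5C^2/\gamma$ and $F(u)\ge C(u-\log C)^+$. By (A),
$$\psi_t(\theta)\ge C\big(|\theta|-\log(C/\gamma)\big),\qquad\psi_t(0)\le5C^2/\gamma .$$
Hence $\psi_t$ has a global minimizer in the ball of radius $r$. The stochastic gradients have second moment at most $C^2\kappa^2$. The standard bound for averaged projected stochastic gradients [13] gives
$$\mathbb E[\psi_t(\xi_t)-\min\psi_t]\le rC\kappa/\sqrt n .$$
Since $F'$ is $C$-Lipschitz, $\nabla\psi_t$ is $C\kappa^2$-Lipschitz. Thus $|\nabla\psi_t|^2\le2C\kappa^2(\psi_t-\min\psi_t)$, and altogether
$$\mathbb Ee_t\le\gamma+\frac{4C^2}{\gamma\sqrt n}+(\rho+r)\Big(\frac{2rC^2\kappa^3}{\sqrt n}\Big)^{1/2}.$$
This is at most $3\gamma$ for some $n$ polynomial in $C,\kappa,\rho$ and $1/\gamma$. The same $n$ works for all sweeps, because $M^k$ is defined from the sweep that was actually implemented.

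Let $c_k$ bound the number of calls made at one date by sweeps $0,\dots,k$, with $c_{-1}=0$. Counting the calls in the two steps gives
$$1+c_k\le(1+nT+n+n^2T)(1+c_{k-1}).$$
Hence $1+c_K\le(4n^2T)^{K+1}$.

Finally, the numbers $h,x_0,\dots,x_{K-1}$ are fixed in turn before trading begins. To obtain $x_k$, estimate $z_k$ and $\mathbb E[Z_T^kH]$ to within $\gamma/3$ from independent runs, and substitute the estimates into $(h+\mathbb E[Z_T^kH])/(1+z_k)$. The result is at most $2$ by (4), so it satisfies (9). In case (a), $h$ is a sample mean of $H$. By Hoeffding's inequality, polynomially many runs make all these estimates accurate with probability at least $2/3$.

This establishes the following result.

**THEOREM 3** *Assume the hypotheses of Theorem 2(a) or 2(b), together with (A), and let $\kappa$ and $\lambda_0$ be known. There is an algorithm that, with probability at least $2/3$, returns a capital $y$ and an online randomized strategy $\bar\xi$ with the properties stated there. Computing $y$ and running $\bar\xi$ along a path take at most*
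$$(\kappa\lambda_0\lambda T/\varepsilon)^{O(K)}$$
*simulator calls, and at most $d\,(\kappa\lambda_0\lambda T/\varepsilon)^{O(K)}$ arithmetic operations.*

*Example 2* In the market of Example 1, every path-dependent claim with values in $[0,1]$ can be priced and hedged to within $\varepsilon$ at cost $(d\lambda T/\varepsilon)^{O(\varepsilon^{-2}\log\lambda)}$. The buyer's price is one minus the hedging value of $1-H$, so it has the same cost.

## 5. Lower bounds for gain–loss hedging

We use a market with one stock. Let $\mathbb P$ be uniform on $\{-1,1\}^{2T}$, with two coordinates revealed in each period. The odd coordinate is *traded*: it moves the stock by $\pm2$. The even coordinate is *free*: it does not affect the stock. Take $S_0=3T$.

Call a measure on sign sequences *fair* if every odd coordinate is uniform given the preceding coordinates. The martingale measures of this market are exactly the fair measures. For a function $B$ of the sequence, let
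$$\pi(B)=\max_{\mathbb Q\text{ fair}}\mathbb E^{\mathbb Q}B .$$
This is the superhedging value of $B$ [8]. It is computed backwards, by averaging at odd coordinates and maximizing at even ones.

The idea is to hide whether a source of risk is traded or free, and then to nest this construction. Fix integers $k\ge1$ and $n$, and let
$$\alpha=\frac1{400k},\qquad a=\sqrt{2\log(1/\alpha)},\qquad g(w)=\frac1{1+e^{a^2-aw}},\qquad n\ge34^6a^2 .$$

A *block* has $4n$ coordinates and a secret $s\in\{0,1\}$. Let $u$ denote its first $2n$ coordinates. The *active* positions of $u$ are the odd ones if $s=0$, and the even ones if $s=1$. Attach an independent uniform sign $\sigma$ to every prefix, and put
$$w(u)=n^{-1/2}\sum_{i\text{ active}}\sigma(u_1,\dots,u_{i-1})\,u_i .$$
An *exit* consists of $u$ and the $n$ odd coordinates of the second half of the block. The remaining coordinates are ignored. Given the signs, the exits receive independent labels in $\{0,1\}$, each equal to one with probability $g(w(u))$.

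At each exit, start a new independent block whose secret is the label of that exit. After $k$ levels, the last label defines a random function $B:\{-1,1\}^{4nk}\to\{0,1\}$. The secret of the first block is the *root secret*.

**LEMMA 4** *Let $p$ be the probability that a sum of $n$ independent uniform signs is at least $2a\sqrt n$. There is a number $\bar\mu$, the same for both root secrets, such that the following hold together with probability at least $0.95$.*

*(i) The uniform mean $\mu$ of $B$ satisfies $|\mu-\bar\mu|\le2^{-n}$.*

*(ii) If the root secret is $0$, then $\pi(B)\le1/8$.*

*(iii) If the root secret is $1$, then some fair $\mathbb Q$ with density at most $p^{-k}$ has $\mathbb E^{\mathbb Q}B\ge7/8$.*

*Proof* (i) Condition on the signs in the first block. For uniform $u$, the law of $w(u)$ depends neither on these signs nor on the secret. The same is therefore true of the conditional mean of $\mu$, which we call $\bar\mu$. Since $\mu$ is an average of $2^{3n}$ conditionally independent variables in $[0,1]$, Chebyshev's inequality bounds the failure probability by $2^{-n}<0.01$.

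(ii) Let $\pi_j$ be the expectation of $\pi(B)$ for $j$ levels and root secret $0$, so that $\pi_0=0$. Condition again on the signs in the first block. The values of $\pi$ at its exits are independent, lie in $[0,1]$, and have means at most $g(w(u))+\pi_{j-1}$.

For each of the $4^n$ words $u$, the backward recursion averages $2^n$ of these values. By Hoeffding's lemma, the expected maximum excess of these averages over their means is at most $\sqrt{n2^{-n}}\le\alpha$. The active positions are odd, so every fair $\mathbb Q$ satisfies
$$\mathbb E^{\mathbb Q}g(w)\le e^{-a^2}\mathbb E^{\mathbb Q}e^{aw}\le e^{-a^2/2}=\alpha .$$
Hence $\pi_j\le\pi_{j-1}+2\alpha$, and $\pi_k\le1/200$. By Markov's inequality, the failure probability is at most $0.04$.

(iii) Note that $p>0$, because $n\ge4a^2$. Define $\mathbb Q$ by conditioning $u$ on $w(u)\ge2a$ in every block with secret $1$, and leaving everything else uniform. Its density is at most $p^{-k}$.

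The conditional probability of $w\ge2a$ depends only on the partial sum and the number of active positions left. It does not change at odd positions, so $\mathbb Q$ is fair. On $\{w\ge2a\}$ we have $1-g(w)\le\alpha$. The expectation of $1-\mathbb E^{\mathbb Q}B$ is therefore at most $k\alpha$, and the failure probability is at most $0.02$. ■

**LEMMA 5** *Put $\chi=17(a/\sqrt n)^{1/3}\le1/2$. If an adaptive randomized algorithm reads at most $N$ values of $B$, then its output laws under the two root secrets are within $N\chi^k$ in total variation.*

*Proof* First consider a single block and a fixed set of at most $q$ exits. Call $i\le n$ *splitting* if two of their words $u$ first differ at position $2i-1$ or $2i$. There are fewer than $q$ splitting indices.

For a non-splitting $i$, the $i$th terms of the sums $w(u)$ have the same joint law under both secrets. Indeed, there is one independent uniform sign for each distinct prefix of length $2i-2$. Terms with different $i$ are independent. We can thus couple the two secrets so that the values of $w$ differ by at most $2q/\sqrt n$ at all the chosen exits.

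Both $\log g$ and $\log(1-g)$ are $a$-Lipschitz. The probabilities of any pattern of at most $q$ labels under the two secrets are therefore within a factor $e^{2aq^2/\sqrt n}$. Consequently, given fewer than $q$ labels, the two conditional laws of one further label have a common part of mass at least $1-4aq^2/\sqrt n$.

We can now answer queries to a block while rarely reading its secret. For each of the first $q$ distinct queries, sample from the common part with probability equal to its mass. Otherwise read the secret and sample from the remainder of the correct conditional law. For later queries, read the secret and use the correct conditional law. Answer repeated queries from memory.

All answers have exactly the right law. If the block receives a random number $N'$ of queries, its secret is read with probability at most
$$\frac{4aq^2}{\sqrt n}\,\mathbb EN'+\Pr(N'>q)\le\Big(\frac{4aq^2}{\sqrt n}+\frac1q\Big)\mathbb EN' .$$
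For $q=\lceil(\sqrt n/a)^{1/3}\rceil$, this is at most $\chi\,\mathbb EN'$.

Given their secrets, the blocks of the last level are independent. Apply the procedure to all of them. We obtain an algorithm with the same output law that reads only labels of the previous level, and its expected number of queries is multiplied by at most $\chi$. After $k$ repetitions, the root secret is read with probability at most $N\chi^k$. Until it is read, the run does not depend on it. ■

**THEOREM 4** *There are absolute constants $c,L_0>0$ with the following property. Consider one-stock markets satisfying (A) with $\kappa=3$, and claims with values in $[0,1]$. Fix $\lambda\ge2$ and the other parameters below, and let $T$ be sufficiently large. Suppose that an algorithm makes at most $N$ simulator calls and succeeds with probability at least $2/3$ on every instance of the stated task.*

*(a) Let $\varepsilon\le1/10$ and $L=\log(\lambda/\varepsilon)\ge L_0$. Estimating $v(\lambda)$ to within $\varepsilon$ in markets with $\lambda^*=1$ requires $N\ge T^{cL/\log L}$.*

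*(b) Estimating the superhedging value to within $1/4$ in markets with $\lambda^*=1$ requires $N\ge2^{cT/\log T}$.*

*(c) Let $0<\delta\le1/5$. Estimating $v(\lambda)$ to within $\delta/20$ in markets with $\lambda^*\le1+\delta$ requires $N\ge2^{cT/\log T}$.*

*Proof* In each part we build a market in which one call reveals at most one value of $B$, and in which an accurate estimate determines the root secret on the events of Lemma 4. The two output laws are then at distance at least $2\cdot\frac23\cdot0.95-1>\frac14$. Lemma 5 gives
$$N\ge\tfrac14\chi^{-k}. \tag{13}$$

(a) Let $k$ be the largest integer for which $R=(400k)^{5k}$ satisfies $450R^2\le\lambda/\varepsilon$. For $L\ge L_0$, this $k$ is at least a constant multiple of $L/\log L$. Put $n=\lfloor(T-1)/(2k)\rfloor$. The standard normal tail at $2a$ is at least $e^{-2a^2}/(8a)>\alpha^5$. By the central limit theorem, $p^{-k}\le R$ for large $T$.

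Let the first free coordinate select one of two branches. On the first, $H=1/2$. On the second, $H=B$, evaluated on the next $4nk$ coordinates. Then $\mathbb EH=1/4+\mu/2$. Define
$$x_*=\frac{\lambda/2+\mu}{\lambda+1}\in[\tfrac13,\tfrac23],\qquad\text{so that}\qquad x_*-\mathbb EH=\tfrac12(\lambda-1)(\tfrac12-x_*).$$

Suppose that the root secret is $0$. Then $\mu\le\pi(B)\le1/8$, so $x_*\le1/2$. Starting from $x_*$, superhedge on the second branch and do not trade on the first. This is acceptable, so $v(\lambda)\le x_*$.

Suppose that the root secret is $1$. Put $\zeta=(\lambda-1)/R$, and let $Y=1+\zeta\,d\mathbb Q/d\mathbb P$ on the second branch. Any constant in $[1,\lambda]$ on the first branch makes $Y$ a $\lambda$-kernel. By the choice of $R$, either $\lambda\ge9R$ or $\varepsilon\le1/(50R)$.

If $\lambda\ge9R$, choose the constant $1$. Then $\zeta\ge8$, and Theorem 1 gives
$$v(\lambda)\ge\frac{1/2+7\zeta/8}{2+\zeta}\ge\frac34 .$$
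If $\varepsilon\le1/(50R)$, choose the constant $\lambda$. Then
$$v(\lambda)\ge x_*+\Big(\frac78-x_*\Big)\frac{\zeta}{\lambda+1+\zeta}\ge x_*+\frac1{20R}.$$
By Lemma 4(i), $x_*$ is within $2^{-n}$ of a number common to both secrets. In either case, the two ranges of values are more than $2\varepsilon$ apart for large $T$. Now (13) gives $N\ge T^{k/7}$ for large $T$.

(b) Take $H=B$ and $n=\lceil34^6a^2\rceil$, with $k$ as large as $2nk\le T$ permits. Then $k$ is of order $T/\log T$. The superhedging value is at most $1/8$ for one secret and at least $7/8$ for the other. So (13) gives $N\ge2^k/4$.

(c) Here the claim is known and $B$ is hidden in the stock. Choose $j$ so that $q=2^{-j}\in(1/(2\lambda),1/\lambda]$. Let $H$ be the indicator that the first $j$ free coordinates all equal one. Choose $n,k$ as in (b), subject to $j+2+2nk\le T$.

Evaluate $B$ on coordinates $2j+2,\dots,2j+1+4nk$. Because of the shift by one, its odd arguments are now free and its even arguments are traded. In the last period only, change the downward move of the stock to $-2(1+\delta B)$. Condition (A) still holds with $\kappa=3$.

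Consider the conditional expectations of a $\lambda$-kernel, one coordinate at a time. The martingale condition says that they do not change at traded coordinates, except the last. There, the value after an upward move is $1+\delta B$ times the value after a downward move. Keeping the value $1+\delta/2$ until date $T-1$ gives a $(1+\delta)$-kernel, so $\lambda^*\le1+\delta$.

For $z\in[0,1]$ put
$$y_-(z)=1+\frac{\delta z}2,\qquad y_+(z)=\lambda\Big(1-\frac{\delta z}{2(1+\delta)}\Big).$$
At date $T-1$, the feasible values of the conditional expectation form the interval $[y_-(B),y_+(B)]$. Going backwards, these intervals are averaged at free coordinates and intersected at traded ones. This is the recursion for $\pi$, so the interval at date $j$ is $[y_-(\pi(B)),y_+(\pi(B))]$.

The quotient in Theorem 1 is maximized by taking the upper endpoint on $\{H=1\}$ and the lower endpoint elsewhere. This choice is feasible, since $H$ depends only on free coordinates. Hence
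$$\frac{v(\lambda)}{1-v(\lambda)}=\frac q{1-q}\cdot\frac{y_+(\pi(B))}{y_-(\pi(B))}.$$
For every value of $\pi(B)$ in $[0,1]$ the right-hand side lies in $[5/12,2]$, so $v(1-v)\ge1/5$. The derivative of $\log(y_+/y_-)$ is at most $-\delta/(1+\delta)\le-5\delta/6$. Changing the root secret changes $\pi(B)$ by at least $3/4$, and therefore changes $v(\lambda)$ by at least $\delta/8$. Accuracy $\delta/20$ determines the secret, and (13) applies. ■

Theorems 3 and 4 locate the worst-case limit of polynomial-time accuracy between $\delta/20$ and $10\delta$. In martingale markets with fixed $\kappa\ge3$ and fixed $\varepsilon\le1/10$, they determine the order of the best degree in $T$ for large $\lambda$, up to a factor $\log\log\lambda$. Theorem 4(a) also excludes algorithms polynomial jointly in $T$ and $1/\varepsilon$, even for $\lambda=2$. We have not determined the exact dependence of the degree on $\varepsilon$. For fixed $\lambda$, its order lies between $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\varepsilon^{-2}$.
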